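\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Uniqueness in Optimal Reinsurance for Gerber-Shiu Functions with Borel Penalties and Arbitrary Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the minimal Gerber-Shiu function of a Cram\'er-Lundberg process under dynamic reinsurance without continuity assumptions. The claim distribution is arbitrary, the contracts and the penalty are only Borel measurable, and the penalty may be unbounded. We assume that net premium rates are bounded, that full reinsurance is available at a negative net premium, and that some contract with a positive net premium has a locally bounded expected penalty. For a positive discount rate, the value function is then the unique nonnegative solution of a refined Hamilton-Jacobi-Bellman equation with a boundary condition at zero, and we determine all nonnegative solutions of the refined equation. Without discounting, uniqueness holds under a nondegeneracy assumption and, if the value function vanishes at infinity, a decay condition. For continuous data, the almost everywhere solutions of the unrefined equation are uniformly dense in the set of subsolutions. This extends the fixed point theorem of Preischl and Thonhauser and corrects their uniqueness statement for the equation.
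\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Motivation}
Dynamic reinsurance in the Cram\'er-Lundberg model was studied for the ruin probability by \cite{schmidli2001} and \cite{hippvogt}; see \cite{schmidli2008} and \cite{azcuemuler} for accounts of the field. \cite{PT} replaced the ruin probability by the discounted penalty function of \cite{gerbershiu}. They noticed that it can then pay to accept a negative net premium and let the reserve run down to zero. They work with a bounded continuous penalty, a continuous claim distribution and a positive discount rate. Their main result, Theorem 3.5, makes two assertions about positive, bounded and continuous functions: the value function is the only fixed point of a first-claim operator $\G$, and it is the only solution of the Hamilton-Jacobi-Bellman (HJB) equation.

These assumptions leave out several standard cases. The joint distribution of the surplus before ruin and the deficit calls for an indicator penalty and no discounting. Moments of the deficit call for an unbounded penalty. Excess-of-loss contracts produce retained claims with atoms.

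For piecewise deterministic processes with continuous data, \cite{davisfarid} proved uniqueness in the viscosity sense, with boundary conditions taken from exit time problems. Viscosity characterizations for reinsurance problems can be found in \cite{azcuemuler} and \cite{liangyoung}. For equations without an integral term, \cite{camillisiconolfi} and \cite{brianidavini} treated measurable Hamiltonians of the form $H(x,Du)$, and \cite{dalmaso} treated discontinuous Lagrangians. \cite{BBC} showed that one discontinuity can already destroy the uniqueness of viscosity solutions. They restored it by an extra inequality on the interface and described the solutions in dimension one. We know of no such characterization for the reinsurance problem with Borel data.

We give one in Theorem \ref{main}, under assumptions (A1)--(A3) below. The main step is to find the right notion of solution. Wherever keeping the reserve constant is strictly suboptimal, the HJB equation allows exactly two slopes, one for a falling and one for a rising reserve. A \emph{proper solution} uses, on each such interval, the falling slope to the left of some point and the rising slope to the right of it. Together with two inequalities and a condition at zero, this rule characterizes the fixed points of $\G$. It involves neither test functions nor trajectories. Every proper solution is determined by its value at zero and its limit at infinity.

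Some refinement is needed even for continuous data. Theorem \ref{dense} shows that the almost everywhere solutions are then dense among all subsolutions. In Section \ref{examples} we give one model with a continuum of smooth positive solutions and one in which the value function has a corner. Thus the second assertion of \citet[Theorem 3.5]{PT} does not hold as stated, while the first is contained in Theorem \ref{main}.

Several ideas are borrowed. The first-claim operator is a standard tool \citep{davis}, and the monotonicity and Lipschitz arguments in Lemma \ref{basic} are those of \cite{PT}. Condition (S2) is modelled on the interface inequality of \cite{BBC}. Our rest points play the part of the Aubry set of \cite{fathisiconolfi}, from which we also take the use of strict subsolutions. The boundary condition is an explicit form of the alternative between exit and state constraint in \cite{barlesperthame}. For local equations, the abundance of almost everywhere solutions is well known \citep{dacorogna}.

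\subsection{The model}
Claims arrive at the jump times $T_1<T_2<\dots$ of a Poisson process with intensity $\lambda>0$, and $T_0=0$. Their sizes $Y_1,Y_2,\dots$ are independent copies of an arbitrary positive random variable $Y$, independent of the arrival times. Let $\F_n=\sigma(T_i,Y_i:i\le n)$.

The contracts form a standard Borel space $U$. Under the contract $u$, the insurer earns the net premium rate $c(u)$ and pays $r(y,u)$ for a claim of size $y$. The maps $c:U\to\R$ and $r:(0,\infty)\times U\to[0,\infty]$ are Borel, and $\bar c:=\sup|c|<\infty$. We write $R_u=r(Y,u)$. The value $r=\infty$ is allowed because it is useful in Section \ref{continuous}.

A \emph{plan} is a Borel map $v:[0,\infty)\to U$. A \emph{strategy} follows a plan $v^n$ after the $n$-th claim. That is, $u_t=v^n_{t-T_n}$ for $T_n<t\le T_{n+1}$, where $v^n_s$ is a Borel function of $(s,T_1,Y_1,\dots,T_n,Y_n)$. This is the usual description of the processes that are previsible for the filtration of the claims. The reserve and the time of ruin are
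\[
X_t=x+\int_0^tc(u_s)\,ds-\sum_{i\ge1:\,T_i\le t}r(Y_i,u_{T_i}),\qquad \tau=\inf\{t\ge0:X_t<0\},
\]
where $x\ge0$. If $\tau<\infty$, we speak of \emph{claim ruin} when $X_\tau<0$ and of \emph{smooth ruin} when $X_\tau=0$.

Let $\delta\ge0$ and let $w:[0,\infty)\times[0,\infty]\to[0,\infty]$ be Borel with $w(0,0)<\infty$. The HJB equation does not involve the costs of smooth ruin and of survival, so we treat them as parameters $a,\ell\in[0,\infty)$. \emph{If $\delta>0$, we always take $\ell=0$.} Put
\[
W=\begin{cases}
e^{-\delta\tau}w(X_{\tau-},|X_\tau|)&\text{in case of claim ruin},\\
e^{-\delta\tau}a&\text{in case of smooth ruin},\\
\ell&\text{if }\tau=\infty,
\end{cases}
\]
and let $V_{a,\ell}(x)$ be the infimum of $\E_x[W]$ over all strategies. The \emph{value function} of the Gerber-Shiu problem is
\[
V=V_{w(0,0),0}.
\]

Write $m(x,u)=\E[w(x,R_u-x);R_u>x]$ for the expected penalty caused by one claim. We make three assumptions throughout.
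\begin{enumerate}
\item[(A1)] There is $u^*\in U$ with $R_{u^*}=0$ and $c(u^*)=-\pi<0$.
\item[(A2)] There is $u^\circ\in U$ with $c^\circ:=c(u^\circ)>0$ such that $m(\cdot,u^\circ)$ is locally bounded on $[0,\infty)$.
\item[(A3)] If $\delta=0$, there is $\varepsilon_0\in(0,1]$ such that every $u\in U$ satisfies $c(u)\le-\varepsilon_0$ or $\Pro(R_u\ge\varepsilon_0)\ge\varepsilon_0$.
\end{enumerate}
The first is the full reinsurance assumption of \cite{PT}, and the second replaces their bound on $w$. The third says that a contract which removes almost all risk has a net premium that is negative and bounded away from zero. By uniform integrability, it follows from (A1) if $r(y,u)\le y$, $\E[Y]<\infty$ and reinsurance is priced by the expected value principle.

Set $q=\lambda+\delta$ and $\kappa=\delta/\pi$. Let $\B$ be the set of nonnegative, locally bounded Borel functions on $[0,\infty)$. For $f\in\B$ put
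\[
\J f(x,u)=\E[f(x-R_u);R_u\le x]+m(x,u).
\]
A plan $v$ started at $x$ has the path $x_t=x+\int_0^tc(v_s)\,ds$ and the exit time $\zeta=\inf\{t:x_t<0\}$. Define
\[
K_af(x,v)=\int_0^\zeta\lambda e^{-qt}\J f(x_t,v_t)\,dt+ae^{-q\zeta},\qquad \G_af(x)=\inf_vK_af(x,v).
\]
Then $\G:=\G_{w(0,0)}$ is the operator of \cite{PT}, with the first claim integrated out. Concatenation of plans gives, for all finite $t\le\zeta$,
\begin{equation}\label{concat}
\G_af(x)\le\int_0^t\lambda e^{-qs}\J f(x_s,v_s)\,ds+e^{-qt}\G_af(x_t).
\end{equation}

To connect $\G_a$ with the reserve, let $A_n=\{X_t\ge0\text{ for all }t\le T_n\}$ and
\[
M_n^f=W\ind_{A_n^c}+e^{-\delta T_n}f(X_{T_n})\ind_{A_n}.
\]
The events $A_n$ decrease to $\{\tau=\infty\}$. Integrating over the next claim, we obtain for every strategy
\begin{equation}\label{onestep}
\E_x[M_{n+1}^f\mid\F_n]=W\ind_{A_n^c}+e^{-\delta T_n}K_af(X_{T_n},v^n)\ind_{A_n}.
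\end{equation}

\subsection{Properties of the value function}
We close the preliminaries with two lemmas. The first contains the dynamic programming principle, and the second takes the place of discounting when $\delta=0$.

\begin{lemma}\label{basic}
The function $V_{a,\ell}$ is bounded by $a$, nonincreasing and locally Lipschitz on $[0,\infty)$. Moreover, $\G_aV_{a,\ell}=V_{a,\ell}$.
\end{lemma}
\begin{proof}
Write $f=V_{a,\ell}$. Permanent full reinsurance gives $f\le a$. Let $y<x$. From $x$, the contract $u^*$ leads to $y$ without risk, so $f(x)\le f(y)$. From $y$, use $u^\circ$ until $x$ is reached and continue with a nearly optimal strategy for $x$; if a claim comes first, switch to $u^*$ for good. This gives
\[
f(y)\le f(x)+\frac{\lambda(x-y)}{c^\circ}\Big(a+\sup_{z\le x}m(z,u^\circ)\Big).
\]
So $f$ is locally Lipschitz. Being monotone and bounded, it is also uniformly continuous.

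Given $\F_n$, the remainder of a strategy is a strategy for the claims after $T_n$. Hence
\begin{equation}\label{conditioning}
\E_x[W\ind_{A_n}]\ge\E_x[e^{-\delta T_n}f(X_{T_n})\ind_{A_n}].
\end{equation}
For $n=1$, this and \eqref{onestep} yield $f\ge\G_af$.

For the converse, fix $\varepsilon>0$ and take $h>0$ such that $f$ varies by at most $\varepsilon$ on intervals of length $h$. Choose an $\varepsilon$-optimal strategy for each point of $h\mathbb N_0$. Follow an arbitrary plan $v$ up to $T_1$. Then use $u^*$ to reach the largest grid point not exceeding $X_{T_1}$, and start the strategy chosen for that point. Only countably many choices were made, so this is a strategy. Its cost is at most $K_af(x,v)+2\varepsilon$. Thus $f\le\G_af$.
\end{proof}

\begin{lemma}\label{escape}
Let $\delta=0$. Under every strategy, $X_t\to\infty$ almost surely on $\{\tau=\infty\}$.
\end{lemma}
\begin{proof}
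Take $\vartheta$ so large that $\vartheta\varepsilon_0\ge1$ and $\lambda\varepsilon_0(e^{\vartheta\varepsilon_0}-1)-\bar c\vartheta\ge1$. Let $\varphi(x)=\exp(-\vartheta\max\{x,-\varepsilon_0\})$. For $x\ge0$ we have $\varphi(x-R_u)\ge\varphi(x)e^{\vartheta\min\{R_u,\varepsilon_0\}}$. Therefore (A3) gives
\[
c(u)\varphi'(x)+\lambda\E[\varphi(x-R_u)-\varphi(x)]\ge\varphi(x)\qquad(x\ge0,\ u\in U).
\]
By Dynkin's formula, $\E_x\int_0^\tau e^{-\vartheta X_s}ds\le\sup\varphi<\infty$. Since $X_{t+s}\le X_t+\bar cs$, almost surely on $\{\tau=\infty\}$
\[
e^{-\vartheta X_t}\le\vartheta\bar c\int_t^\infty e^{-\vartheta X_s}\,ds\longrightarrow0.\qedhere
\]
\end{proof}

\section{Main Results}
In this section we introduce proper solutions and show that the value function is one. For $f\in\B$ let
\[
g_f(x,u)=\lambda\J f(x,u)-qf(x),\qquad H_f(x,p)=\inf_{u\in U}\{c(u)p+g_f(x,u)\}.
\]
The HJB equation of \cite{PT} reads
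\begin{equation}\label{HJB}
H_f(x,f'(x))=0.
\end{equation}
Note that $g_f(x,u^*)=-\delta f(x)$ and that $g_f(\cdot,u^\circ)$ is locally bounded. The function $H_f(x,\cdot)$ is finite, concave and Lipschitz, and it tends to $-\infty$ in both directions. If its maximum is positive, it has exactly two zeros. These are the \emph{rising slope} and the \emph{falling slope}
\[
P_f^\up(x)=\sup_{c(u)>0}\frac{-g_f(x,u)}{c(u)},\qquad P_f^\dn(x)=\inf_{c(u)<0}\frac{g_f(x,u)}{|c(u)|},
\]
and then $P_f^\up(x)<P_f^\dn(x)$. The names refer to the motion of the reserve. We use these formulas to define $P_f^\up$ and $P_f^\dn$ at every $x$.

\begin{definition}\label{def}
A locally Lipschitz function $f\in\B$ is a \emph{subsolution} if
\begin{enumerate}
\item[(S1)] $H_f(x,f'(x))\ge0$ for almost every $x$,
\item[(S2)] $g_f(x,u)\ge0$ for every $x\ge0$ and every $u$ with $c(u)=0$.
\end{enumerate}
A point $x\ge0$ is a \emph{transit point} of $f$ if there are $\varepsilon>0$ and a neighbourhood $I$ of $x$ in $[0,\infty)$ such that
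\begin{equation}\label{transit}
\begin{aligned}
\max_pH_f(z,p)&\ge\varepsilon&&\text{for almost every }z\in I,\\
g_f(z,u)&\ge\varepsilon&&\text{for every $z\in I$ and every $u$ with }c(u)=0.
\end{aligned}
\end{equation}
All other points are \emph{rest points}. A subsolution is a \emph{proper solution} if, for each connected component $I$ of the set of transit points, there is $b\in[\inf I,\sup I]$ with
\[
f'=P_f^\dn\ \text{ a.e.\ on }I\cap[0,b),\qquad f'=P_f^\up\ \text{ a.e.\ on }I\cap(b,\infty).
\]
It satisfies the \emph{boundary condition} $(\mathrm B_a)$ if $f(0)\le a$ and at least one of the following holds: $f(0)=a$, or $0$ is a rest point, or $f'=P_f^\up$ almost everywhere near $0$.
\end{definition}

\begin{remark}
The left-hand sides of \eqref{transit} measure the loss per unit time from holding the reserve near $z$, by alternating between contracts or by a contract with zero net premium. The three cases of $(\mathrm B_a)$ correspond to closing the business at zero, staying there, and moving away. A proper solution satisfies \eqref{HJB} at almost every transit point. For Borel data, equality cannot be required at rest points; see Section \ref{irregular}.
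\end{remark}

For a subsolution, (S1) gives
\begin{equation}\label{slopes}
-g_f(x,u^\circ)/c^\circ\le P_f^\up(x)\le f'(x)\le P_f^\dn(x)\le-\kappa f(x)\quad\text{a.e.}
\end{equation}
So $f$ is nonincreasing and $f(x)\le f(0)e^{-\kappa x}$. In particular, $f$ is bounded and uniformly continuous. Its limit $f(\infty)$ exists and is zero if $\delta>0$.

The proofs use three facts from measure theory. We write $|E|$ for Lebesgue measure.

\emph{Chain rule} \citep{serrinvarberg}. Let $\phi$ and $t\mapsto x_t$ be locally Lipschitz, and let $N\subset\R$ be a null set. Then $\dot x_t=0$ for almost every $t$ with $x_t\in N$. Moreover, $\frac{d}{dt}\phi(x_t)=\phi'(x_t)\dot x_t$ almost everywhere, for any finite version of $\phi'$.

\emph{Selection} \citep[Theorems 18.1 and 21.10]{kechris}. Let $S$ be a standard Borel space and let $\Lambda\subset\R\times S$ be Borel. The projection $E$ of $\Lambda$ to $\R$ is Lebesgue measurable, and there is a Borel map $u(\cdot)$ with $(z,u(z))\in\Lambda$ for almost every $z\in E$. This is the Jankov-von Neumann theorem, followed by a change on a null set.

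\emph{Crossing.} Let $u:[x,y]\to U$ be Borel with $c(u(z))\ge\eta>0$. The map $z\mapsto\int_x^zd\xi/c(u(\xi))$ is bi-Lipschitz, and its inverse $x_t$ is the path of the plan $v_t=u(x_t)$. This plan crosses $[x,y]$ upwards with $dt=dz/c(u(z))$. Downward crossings are constructed in the same way.

For locally Lipschitz $f\in\B$, set $f'=0$ where the derivative does not exist, and put
\[
L_f(x,u)=c(u)f'(x)+g_f(x,u).
\]
The functions $L_f(\cdot,u^\circ)$ and $L_f(\cdot,u^*)$ are locally bounded. By the chain rule, for every plan and every finite $t\le\zeta$,
\begin{equation}\label{identity}
\int_0^t\lambda e^{-qs}\J f(x_s,v_s)\,ds+e^{-qt}f(x_t)=f(x)+\int_0^te^{-qs}L_f(x_s,v_s)\,ds.
\end{equation}
Both sides may be $+\infty$.

\begin{lemma}\label{sub}
A function $f\in\B$ is a subsolution if and only if
\begin{equation}\label{subineq}
f(x)\le\int_0^t\lambda e^{-qs}\J f(x_s,v_s)\,ds+e^{-qt}f(x_t)
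\end{equation}
for all $x\ge0$, all plans $v$ and all finite $t\le\zeta$. In that case, $L_f(x_s,v_s)\ge0$ for almost every $s<\zeta$ along every plan.
\end{lemma}
\begin{proof}
Let $f$ be a subsolution and let $N$ be the exceptional null set in (S1). For almost every $s<\zeta$, we have $x_s\notin N$ or $c(v_s)=0$. So $L_f(x_s,v_s)\ge0$, by (S1) in the first case and by (S2) in the second. Now \eqref{identity} gives \eqref{subineq}.

Conversely, assume \eqref{subineq}. The constant plans $u^*$ and $u^\circ$ show that $f$ is locally Lipschitz. By \eqref{identity}, all the integrals $\int_0^te^{-qs}L_f(x_s,v_s)\,ds$ are nonnegative. A constant plan with $c(u)=0$ gives (S2).

Suppose that (S1) fails. By (S2), there are $\eta>0$ and a choice of sign such that
\[
E=\{z>0:\ \pm c(u)\ge\eta\text{ and }L_f(z,u)\le-\eta\text{ for some }u\}
\]
has positive measure. Select such contracts almost everywhere on $E$. Elsewhere use $u^\circ$ if the sign is $+$ and $u^*$ if it is $-$. Let $z$ be a density point of $E$ and cross $I_h=[z,z+h]$ in the corresponding direction. This takes a time $t=O(h)$, so $e^{-qt}\ge1/2$ for small $h$. With a constant $C$ independent of $h$,
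\[
\int_0^te^{-qs}L_f(x_s,v_s)\,ds\le-\frac{\eta}{2\bar c}\,|I_h\cap E|+C\,|I_h\setminus E|.
\]
The right-hand side is negative for small $h$, a contradiction.
\end{proof}

Let $f$ be a subsolution with $f(0)\le a$. Letting $t\up\zeta$ in \eqref{identity}, we find that the \emph{defect} $D=\G_af-f$ is
\begin{equation}\label{defect}
D(x)=\inf_v\Big\{\int_0^\zeta e^{-qt}L_f(x_t,v_t)\,dt+(a-f(0))e^{-q\zeta}\Big\}\ge0.
\end{equation}
We also need the least loss per unit distance in each direction,
\[
\rho^\up=f'-P_f^\up=\inf_{c(u)>0}\frac{L_f(\cdot,u)}{c(u)},\qquad
\rho^\dn=P_f^\dn-f'=\inf_{c(u)<0}\frac{L_f(\cdot,u)}{|c(u)|}.
\]
These functions are Lebesgue measurable, since their strict sublevel sets are projections of Borel sets. In view of \eqref{slopes}, we change them on a null set so that they are Borel, nonnegative and locally bounded.

\begin{lemma}\label{fixedproper}
If $f\in\B$ and $\G_af=f$, then $f$ is a proper solution and satisfies $(\mathrm B_a)$. In particular, this holds for $V_{a,\ell}$.
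\end{lemma}
\begin{proof}
By \eqref{concat} and Lemma \ref{sub}, $f$ is a subsolution. The plan $u^*$ gives $f(0)\le a$. So \eqref{defect} holds with $D\equiv0$.

Let $[\alpha,\beta]$ be a compact interval of transit points. By compactness, \eqref{transit} holds on it with a single $\varepsilon$. We first show that a path cannot stay in this interval for long at small cost. For almost every $z\in[\alpha,\beta]$, the concave function $H_f(z,\cdot)$ vanishes at $P_f^\up(z)$ and $P_f^\dn(z)$ and reaches at least $\varepsilon$ between them. At their midpoint it is therefore at least $\varepsilon/2$. This midpoint is $f'(z)+\phi'(z)$, where $\phi$ is a primitive of $(\rho^\dn-\rho^\up)/2$. As long as a path stays in $[\alpha,\beta]$, it follows that
\[
L_f(x_s,v_s)+\frac{d}{ds}\phi(x_s)\ge\frac\varepsilon2\quad\text{for almost every }s.
\]
Indeed, at almost every time at which $x_s$ lies in the exceptional null set we have $c(v_s)=0$, and the second line of \eqref{transit} applies. Choose $t_0$ such that $\varepsilon t_0/2$ exceeds the oscillation of $\phi$ on $[\alpha,\beta]$ by one. Then every path that stays in $[\alpha,\beta]$ until $t_0$ has $\int_0^{t_0}L_f(x_s,v_s)\,ds\ge1$.

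Next, along every plan and for almost every $s<\zeta$,
\[
L_f(x_s,v_s)\ge\dot x_s\,\rho^\up(x_s)\quad\text{and}\quad L_f(x_s,v_s)\ge-\dot x_s\,\rho^\dn(x_s).
\]
Let $x\in(\alpha,\beta)$. By the chain rule, the integral of $L_f$ is at least $\int_x^\beta\rho^\up$ along a path from $x$ to $\beta$, and at least $\int_\alpha^x\rho^\dn$ along a path from $x$ to $\alpha$. A path from $x$ either stays in $[\alpha,\beta]$ until $t_0$ or meets an endpoint before $t_0$. Hence
\[
0=D(x)\ge e^{-qt_0}\min\Big\{1,\int_\alpha^x\rho^\dn,\int_x^\beta\rho^\up\Big\},
\]
and one of the two integrals vanishes.

Now let $I$ be a component of the set of transit points. Let $b$ be the supremum of all $x\in I$ such that $\rho^\dn=0$ almost everywhere on $I\cap[0,x]$, with $b=\inf I$ if there is none. If $x\in I$ and $x>b$, then $\int_\alpha^x\rho^\dn>0$ for some $\alpha\in I$ below $x$. So $\int_x^\beta\rho^\up=0$ for all $\beta\in I$ above $x$. This proves that $f$ is proper.

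Finally, suppose that $f(0)<a$ and that $0$ is a transit point. Let $[0,\beta]$ consist of transit points, with $\beta>0$. By time $t_0$, a path from $0$ has stayed in $[0,\beta]$, has exited at zero, or has reached $\beta$ before exiting. So
\[
0=D(0)\ge e^{-qt_0}\min\Big\{1,\ a-f(0),\int_0^\beta\rho^\up\Big\}.
\]
Thus $\rho^\up=0$ almost everywhere near $0$, which gives $(\mathrm B_a)$. The last assertion of the lemma follows from Lemma \ref{basic}.
\end{proof}

\section{Uniqueness of Proper Solutions and Verification}
We now reverse the argument of the last section. The task is to construct plans with arbitrarily small loss, although the infimum in $H_f$ need not be attained.

\begin{lemma}\label{rest}
Let $f$ be a subsolution with $f(0)\le a$. Its defect $D$ is bounded and continuous. For $0\le x<y$,
\begin{equation}\label{Dcross}
D(x)\le\int_x^y\rho^\up+e^{-q(y-x)/\bar c}D(y),\qquad D(y)\le\int_x^y\rho^\dn+D(x).
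\end{equation}
Moreover, $D$ vanishes at every rest point.
\end{lemma}
\begin{proof}
The plan $u^*$ gives $D\le\G_af\le a$. By \eqref{concat} and \eqref{identity}, for finite $t\le\zeta$,
\begin{equation}\label{Dconcat}
D(x)\le\int_0^tL_f(x_s,v_s)\,ds+e^{-qt}D(x_t).
\end{equation}
Given $\varepsilon>0$, select $u(z)$ with $c(u(z))>0$ and $L_f(z,u(z))/c(u(z))\le\rho^\up(z)+\varepsilon$ for almost every $z\in[x,y]$. Replace it by $u^\circ$ on $N_\eta=\{z\in[x,y]:c(u(z))<\eta\}$. The resulting crossing takes a finite time, which is at least $(y-x)/\bar c$. Along it, the integral of $L_f$ is at most $\int_x^y(\rho^\up+\varepsilon)+C|N_\eta|$, with $C$ independent of $\eta$. Let $\eta\dn0$ and then $\varepsilon\dn0$ to obtain the first inequality in \eqref{Dcross}. The second follows from a downward crossing with $u^*$ in place of $u^\circ$. Together they show that $D$ is continuous.

Let $x$ be a rest point, $\varepsilon>0$, and $I$ an interval that is a neighbourhood of $x$ in $[0,\infty)$. By continuity, it suffices to find $z\in I$ with $D(z)\le\varepsilon/q$. If $g_f(z,u)<\varepsilon$ for some $z\in I$ and some $u$ with $c(u)=0$, the constant plan $u$ shows this.

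Otherwise the first line of \eqref{transit} fails, so the set of $z\in I$ with $\max_pH_f(z,p)<\varepsilon$ is not null. For each such $z$,
\[
\sup_{c(u)>0}\frac{\varepsilon-g_f(z,u)}{c(u)}>\inf_{c(u')<0}\frac{g_f(z,u')-\varepsilon}{|c(u')|}.
\]
Indeed, if this failed, both sides would be finite because of $u^\circ$ and $u^*$, and any $p$ between them would satisfy $H_f(z,p)\ge\varepsilon$. Hence there are $u,u'$ with $c(u)>0>c(u')$ and
\begin{equation}\label{pair}
\frac{L_f(z,u)}{c(u)}+\frac{L_f(z,u')}{|c(u')|}<\varepsilon\Big(\frac1{c(u)}+\frac1{|c(u')|}\Big);
\end{equation}
the terms containing $f'(z)$ cancel. For some $\eta>0$, the set $E$ of those $z\in I$ that admit such a pair with $c(u)\ge\eta$ and $c(u')\le-\eta$ has positive measure. Select such pairs almost everywhere on $E$ and use $(u^\circ,u^*)$ elsewhere.

Let $z$ be a density point of $E$ in the interior of $I$. Cross $[z,z+h]$ upwards with the first contracts of the pairs and return with the second ones. The duration $t_h$ of this round trip is at least $2h/\bar c$ and is $O(h)$. By \eqref{pair}, the integral of $L_f$ along it is at most $\varepsilon t_h+C|[z,z+h]\setminus E|=\varepsilon t_h+o(h)$. Now \eqref{Dconcat} gives
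\[
D(z)\le\frac{\varepsilon t_h+o(h)}{1-e^{-qt_h}}\longrightarrow\frac\varepsilon q\qquad(h\dn0).\qedhere
\]
\end{proof}

\begin{lemma}\label{properfixed}
A proper solution $f$ that satisfies $(\mathrm B_a)$ is a fixed point of $\G_a$.
\end{lemma}
\begin{proof}
By Lemma \ref{rest}, it remains to show that $D=0$ on each component $I$ of the set of transit points. Let $\alpha<\beta\le\infty$ be its endpoints, let $b$ be as in Definition \ref{def}, and let $x\in I$.

If $x\ge b$, then $D(x)\le e^{-q(y-x)/\bar c}D(y)$ for $x<y<\beta$. Let $y\up\beta$. If $\beta$ is finite, it is a rest point and $D(y)\to0$. If $\beta=\infty$, the exponential factor tends to zero and $D$ is bounded. In both cases $D(x)=0$.

If $x<b$, then $D(x)\le D(\alpha)$. We are done if $\alpha$ is a rest point. Otherwise $\alpha=0\in I$ and $b>0$, so $f'=P_f^\dn>P_f^\up$ almost everywhere near $0$. Then $(\mathrm B_a)$ forces $f(0)=a$, and the plan $u^*$ gives $D(0)=0$.
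\end{proof}

The next lemma is the verification step. It takes the place of Banach's fixed point theorem and also covers $\delta=0$.

\begin{lemma}\label{verification}
Let $f$ be a subsolution with $f(0)\le a$ and let $\ell=f(\infty)$. Then $f\le V_{a,\ell}$, with equality if $\G_af=f$.
\end{lemma}
\begin{proof}
Under any strategy, $W\ind_{A_n^c}$ increases to $W\ind_{\{\tau<\infty\}}$. The bounded variables $e^{-\delta T_n}f(X_{T_n})\ind_{A_n}$ converge almost surely to $\ell\ind_{\{\tau=\infty\}}$. This is clear for $\delta>0$, where $\ell=0$, and follows from Lemma \ref{escape} for $\delta=0$. Hence $\E_x[M_n^f]\to\E_x[W]$. By \eqref{onestep} and \eqref{defect}, these expectations are nondecreasing in $n$. They start at $f(x)$, so $f\le V_{a,\ell}$.

Now let $\G_af=f$ and $\varepsilon>0$. Choose an $\varepsilon$-optimal plan for $\G_af$ at each point of a grid $h\mathbb N_0$. For $z\in[kh,kh+h)$, let $\bar v^z$ use $u^*$ until $kh$ is reached and then follow the plan chosen there. This family is jointly Borel in $z$ and time. As $f$ is uniformly continuous, a small enough $h$ gives
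\[
K_af(z,\bar v^z)\le\lambda f(0)h/\pi+f(kh)+\varepsilon\le f(z)+2\varepsilon\qquad\text{for all }z\ge0.
\]
After the $n$-th claim, $n\ge0$, use such a family with $z=X_{T_n}$ and with $2^{-n}\varepsilon$ in place of $\varepsilon$. By \eqref{onestep}, this strategy satisfies $\E_x[M_n^f]\le f(x)+4\varepsilon$ for all $n$. Hence $V_{a,\ell}(x)\le f(x)+4\varepsilon$.
\end{proof}

We can now state the central result. It requires no continuity of $w$, $r$ or the claim distribution, and no growth condition on the competing functions.

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item For $f\in\B$ and $a\ge0$, the following are equivalent:
\begin{itemize}
\item $f$ is a fixed point of $\G_a$;
\item $f$ is a proper solution and satisfies $(\mathrm B_a)$;
\item $f=V_{a,\ell}$ for some $\ell\ge0$, where $\ell=0$ if $\delta>0$.
\end{itemize}
In that case $f=V_{a,f(\infty)}$. Every proper solution equals $V_{f(0),f(\infty)}$.
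\item If $\delta>0$, or if $\delta=0$ and $V(\infty)>0$, then $V$ is the only fixed point of $\G$ in $\B$ and the only proper solution that satisfies $(\mathrm B_{w(0,0)})$. If $\delta=0$ and $V(\infty)=0$, then $V$ is the smallest such function and the only one that vanishes at infinity.
\item Let $\delta>0$. There is $a^*\in[0,\infty)$ such that $V_{a,0}(0)=\min\{a,a^*\}$ for all $a\ge0$, and $V_{a,0}=V_{a^*,0}$ for $a\ge a^*$. The proper solutions are exactly the functions $V_{a,0}$ with $0\le a\le a^*$. Moreover, $V$ is the largest subsolution with $f(0)\le w(0,0)$.
\item For every $\delta\ge0$, the iterates $\G^n0$ increase to $V$, locally uniformly.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first two properties are equivalent by Lemmas \ref{fixedproper} and \ref{properfixed}. They imply $f=V_{a,f(\infty)}$ by Lemma \ref{verification}. The third implies the first by Lemma \ref{basic}. Every proper solution satisfies $(\mathrm B_{f(0)})$.

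(ii) Let $a=w(0,0)$. Since $V_{a,\ell}\ge V$, part (i) settles everything except the case $\delta=0$, $V(\infty)>0$. In that case take $\ell=0$ and any strategy with $\E_x[W]<\infty$. By \eqref{conditioning},
\[
V(\infty)\,\Pro_x(\tau=\infty)\le\E_x[W\ind_{A_n}].
\]
The right-hand side tends to zero by dominated convergence, because $W=0$ on $\{\tau=\infty\}$. So every strategy of finite cost leads to ruin almost surely. Therefore $V_{a,\ell}=V$ for all $\ell$, and (i) gives uniqueness.

(iii) Let $f$ be a subsolution and $m_0=\sup_{x\le1}m(x,u^\circ)$. By \eqref{slopes}, for almost every $x\le1$,
\[
0\le g_f(x,u^\circ)\le\lambda f(0)+\lambda m_0-qf(x).
\]
Letting $x\dn0$ gives $f(0)\le\lambda m_0/\delta$. Fix $a_1>\lambda m_0/\delta$ and put $a^*=V_{a_1,0}(0)<a_1$.

Whenever $V_{a,0}(0)<a$, the function $V_{a,0}$ satisfies one of the last two alternatives in $(\mathrm B_a)$. It then satisfies $(\mathrm B_{a'})$ for every $a'\ge V_{a,0}(0)$, so $V_{a',0}=V_{a,0}$ for these $a'$ by (i). Taking $a=a_1$ proves the claims for arguments at least $a^*$. If $V_{a,0}(0)<a<a^*$, the same observation gives $V_{a,0}=V_{a_1,0}$ and hence $a^*<a$, which is absurd. So $V_{a,0}(0)=a$ for $a<a^*$. The list of proper solutions now follows from (i), and the maximality of $V$ from Lemma \ref{verification}.

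(iv) The operator $\G$ is monotone, so $f_n=\G^n0$ satisfies $f_n\le f_{n+1}\le V$. By \eqref{concat} with the plans $u^*$ and $u^\circ$, the $f_n$ are locally Lipschitz, uniformly in $n$. They therefore converge locally uniformly to some $f\le V$. By dominated convergence,
\[
0\le\G f(x)-\G f_n(x)\le\int_0^\infty\lambda e^{-qt}\sup_{[0,x+\bar ct]}(f-f_n)\,dt\longrightarrow0.
\]
So $f$ is a fixed point, and $f\ge V$ by (ii).
\end{proof}

\begin{remark}
Let $\delta=0$. If $w$ is bounded and $c(u)>\lambda\E[R_u]$ for some $u$, then $V(\infty)=0$, because the ruin probability under that contract tends to zero. The decay condition in (ii) cannot then be dropped in general: for $w\equiv1$, the constant $V_{1,1}\equiv1$ is a second fixed point. The theorem does not assert that an optimal strategy exists.
\end{remark}

\section{Continuous Data}\label{continuous}
We now compare proper solutions with solutions of \eqref{HJB} in the setting of \cite{PT}, which we express by the following condition.
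\begin{enumerate}
\item[(C)] $U$ is a compact metric space, $c$ and all $r(y,\cdot)$ are finite and continuous, $w$ is bounded and continuous on $[0,\infty)^2$, and $\Pro(R_u=x)=0$ for all $u\in U$ and $x>0$.
\end{enumerate}
An \emph{a.e.\ solution} is a continuous $f\in\B$ that is locally absolutely continuous on $(0,\infty)$ and satisfies \eqref{HJB} almost everywhere. This is the sense in which $V$ solves the equation in \citet[Lemma 2.1]{PT}.

\begin{lemma}\label{ae}
Assume (C). Every proper solution is an a.e.\ solution, and every a.e.\ solution is a subsolution. An a.e.\ solution that is continuously differentiable on $(0,\infty)$ is proper.
\end{lemma}
\begin{proof}
Let $f\in\B$ be continuous. By dominated convergence, $g_f$ is continuous on $(0,\infty)\times U$, and each $g_f(\cdot,u)$ is continuous on $[0,\infty)$. So $H_f$ is continuous on $(0,\infty)\times\R$. It tends to $-\infty$ as $|p|\to\infty$, locally uniformly in $x$. Hence $\sigma(x)=\max_pH_f(x,p)$ is continuous on $(0,\infty)$. Since $g_f(x,u)\ge\sigma(x)$ when $c(u)=0$, a point $x>0$ is a transit point exactly if $\sigma(x)>0$.

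Let $f$ be proper. Almost everywhere on $\{\sigma>0\}$, the derivative $f'(x)$ is one of the two zeros of $H_f(x,\cdot)$. On the complement, (S1) forces \eqref{HJB} almost everywhere.

Let $f$ be an a.e.\ solution. It satisfies (S1), hence \eqref{slopes}, and so it is locally Lipschitz on $[0,\infty)$. Condition (S2) follows from (S1) by continuity. On $\{\sigma>0\}$, the function $H_f(x,\cdot)$ changes sign at its two zeros $P_f^\up(x)<P_f^\dn(x)$, so they depend continuously on $x$. A continuous derivative must therefore follow one of them throughout each component.
\end{proof}

So a nonnegative classical solution with $(\mathrm B_{w(0,0)})$ is indeed the value function when $\delta>0$. Such a solution need not exist, as Section \ref{expo} shows. The next theorem describes how many solutions there are in the weaker sense. Although it concerns continuous data, its proof uses the preceding sections for discontinuous data.

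\begin{theorem}\label{dense}
Assume (A1)--(A3) and (C). The uniform closure of the set of a.e.\ solutions is the set of all subsolutions. This set is convex and contains $0$ and $V$. Each subsolution $f_0$ is a uniform limit of a.e.\ solutions $f\ge f_0$ with $f(0)=f_0(0)$.
\end{theorem}
\begin{proof}
Inequality \eqref{subineq} holds for $f=0$ and is preserved under convex combinations and uniform limits. By Lemmas \ref{sub}, \ref{fixedproper} and \ref{ae}, only the last sentence remains to be proved.

Let $\Gamma=h\mathbb N_0$. Add to $U$ a contract $\hat u$ with $c(\hat u)=0$ and $r(\cdot,\hat u)=\infty$. The values $w(x,\infty)$ play no role in the original model. We define them as $qf_0(x)/\lambda$ for $x\in\Gamma$ and as $\infty$ otherwise. The enlarged model satisfies (A1)--(A3), and for every $f\in\B$
\[
g_f(x,\hat u)=\begin{cases}q(f_0(x)-f(x)),&x\in\Gamma,\\ \infty,&x\notin\Gamma.\end{cases}
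\]
In particular, $f_0$ is a subsolution of the enlarged model. Let $f$ be the function $V_{f_0(0),f_0(\infty)}$ of that model. It is proper there by Lemma \ref{fixedproper}. Lemma \ref{verification} gives $f\ge f_0$, and (S2) gives $f\le f_0$ on $\Gamma$. Both functions are nonincreasing, so
\[
0\le f-f_0\le\sup_k\big(f_0(kh)-f_0(kh+h)\big).
\]
This bound tends to zero with $h$.

Outside the closed null set $\Gamma$, the two models have the same $H_f$, the same slopes and the same transit points. The first two paragraphs of the proof of Lemma \ref{ae} thus apply between consecutive grid points. They show that $f$ is an a.e.\ solution of the original equation.
\end{proof}

\begin{remark}
Apply the theorem to $f_0=tV$ with $0<t<1$. Unless $V\equiv0$, this gives uncountably many bounded continuous a.e.\ solutions with $f(0)\le w(0,0)$. They are strictly positive wherever $V$ is. For $\delta>0$, Theorem \ref{main}(iii) and Lemma \ref{ae} give the shortest repair of the statement in \cite{PT}: under (C), the value function is the \emph{largest} a.e.\ solution with $f(0)\le w(0,0)$.
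\end{remark}

\section{Examples}\label{examples}
In all examples, $\delta>0$ and $Y$ is exponential with mean one. The insurer chooses between full reinsurance and none, so $U=\{0,1\}$, $r(y,u)=uy$, $c(0)=-\pi$ and $c(1)=c^\circ$. Then $H_f(x,\cdot)$ is the minimum of two affine functions, and
\begin{equation}\label{twolines}
\max_pH_f(x,p)=\frac{\pi L_f(x,1)+c^\circ L_f(x,0)}{\pi+c^\circ}.
\end{equation}
Let $\gamma$ be the unique zero in $(0,1)$ of the convex function $\psi(s)=\lambda/(1-s)-q-c^\circ s$. This function is negative on $[0,\gamma)$ and positive on $(\gamma,1)$.

\subsection{Exponential Claims}\label{expo}
Take $w(x,y)=a+2(1-a)(1-e^{-y})$ with $0<a\le1$. Then (C) holds, $w(0,0)=a$ and $m(x,1)=e^{-x}$. For positive $f$, put $Q=\J f(\cdot,1)/f$, so that $Q(0)=1/f(0)$. On an interval where $f'=-sf$, we have
\begin{gather*}
Q'=1-(1-s)Q,\\
L_f(\cdot,0)=\pi(s-\kappa)f,\qquad L_f(\cdot,1)=(\lambda Q-q-c^\circ s)f.
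\end{gather*}

\emph{A value function with a corner.} Suppose that $\kappa<\gamma$ and $a<1-\gamma$. We claim that
\[
V(x)=\begin{cases}ae^{-\kappa x},&x\le b,\\ ae^{-\kappa b-\gamma(x-b)},&x>b,\end{cases}
\qquad b=\frac1{1-\kappa}\log\frac{(1-\kappa-a)(1-\gamma)}{a(\gamma-\kappa)}>0.
\]
Call the proposed function $f$. Then $Q$ decreases from $1/a$ to $1/(1-\gamma)$ on $[0,b]$ and is constant afterwards. On $(0,b)$ this gives $L_f(\cdot,0)=0$ and $L_f(\cdot,1)\ge c^\circ(\gamma-\kappa)f$. On $(b,\infty)$ it gives $L_f(\cdot,1)=0$ and $L_f(\cdot,0)=\pi(\gamma-\kappa)f$. By \eqref{twolines}, all points are transit points. So $f$ is proper with $f(0)=a$, and Theorem \ref{main} proves the claim. In particular, $V$ is not differentiable at $b$.

In the same model, $f_0(x)=ae^{-\gamma x}$ has $Q>1/(1-\gamma)$, and so
\begin{equation}\label{strict}
H_{f_0}(x,f_0'(x))>0\qquad\text{for all }x>0.
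\end{equation}
Apply Theorem \ref{dense} to the convex combinations of $f_0$ and $V$. It gives infinitely many positive a.e.\ solutions with the correct boundary value $f(0)=V(0)=w(0,0)$. A boundary condition alone therefore does not restore uniqueness.

\emph{A continuum of smooth solutions.} Suppose instead that $\gamma\le\kappa<1$ and $a=1$, so $w\equiv1$. For $f(x)=ke^{-\kappa x}$ with $k>0$, we have $L_f(\cdot,0)=0$, and $Q$ moves monotonically from $1/k$ to $1/(1-\kappa)$. Since $\psi(\kappa)\ge0$, the function $f$ solves \eqref{HJB} on $(0,\infty)$ exactly if
\[
k\le k^*:=\frac{\lambda}{q+c^\circ\kappa}.
\]
All these solutions are smooth, positive and bounded, with $f(0)<w(0,0)$. By \eqref{twolines}, zero is a rest point when $k=k^*$. So Theorem \ref{main} gives $V(x)=k^*e^{-\kappa x}$ and $a^*=k^*$.

The premiums used in \citet[Section 4]{PT} correspond to $\lambda=1$, $c^\circ=1.5$ and $\pi=0.2$. With these values, $\delta=0.05$ gives $\kappa<\gamma$, and $\delta=0.1$ gives $\gamma<\kappa<1$.

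\subsection{Irregular Penalties}\label{irregular}
\emph{Rest points and corners can be prescribed.} Let $\kappa<\gamma$, and choose $\varepsilon\in(0,1-\kappa)$ with $\lambda/(1-\kappa-\varepsilon)\le q+c^\circ\kappa$. Let $Z\subset[0,\infty)$ be any nonempty closed set, and pick an interior point $b_I$ in each component $I$ of its complement. Put $d(x)=\varepsilon\min\{1,\operatorname{dist}(x,Z)\}$. Let $s=\kappa+d$ on the sets $I\cap(b_I,\infty)$ and $s=\kappa$ elsewhere. Define $f(x)=\exp(-\int_0^xs)$ and
\[
\mu(x)=\lambda^{-1}\big(q+c^\circ\kappa+c^\circ d(x)\big)f(x)-\E[f(x-Y);Y\le x].
\]
The function $\mu$ is continuous. It is nonnegative because $f(x-y)\le f(x)e^{(\kappa+\varepsilon)y}$. Take $w(x,y)=e^x\mu(x)$ for $y>0$ and $w(x,0)=1$. Then $m(\cdot,1)=\mu$, so
\[
P_f^\dn=-\kappa f,\qquad P_f^\up=-(\kappa+d)f,\qquad \max_pH_f(\cdot,p)=\frac{\pi c^\circ}{\pi+c^\circ}\,d\,f.
\]
Hence $f$ is proper and $f(0)=w(0,0)$, which gives $V=f$. The set of rest points is $Z$, and $V$ has a corner at each $b_I$.

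\emph{The unrefined equation can fail almost everywhere.} Take the model and the function $f_0$ of \eqref{strict}. Enlarge the model as in the proof of Theorem \ref{dense}, now with $\Gamma$ the set of nonnegative rationals. As in that proof, the new value function agrees with $f_0$ on $\Gamma$, and hence everywhere by continuity. By \eqref{strict}, it violates \eqref{HJB} at every irrational point. This is why Definition \ref{def} asks only for inequalities at rest points.

\subsection{A Note on Computations}
By Theorem \ref{dense}, a small residual in \eqref{HJB} does not by itself show that a computed function is close to $V$. Under (C), the residual vanishes almost everywhere for functions arbitrarily close to $V/2$. One should also check the order of the two slopes between rest points and the boundary condition. The iteration in Theorem \ref{main}(iv) converges to $V$ without a guess for $V(0)$ or for the corners.

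\end{document}
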